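# Worst-case low-rank approximations beyond the convex hull

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case PCA (wcPCA) fits one subspace to several source domains and is meant to be used in new ones. Its known guarantee covers targets whose covariance lies in the convex hull of the source covariances, a set that a new domain typically misses. This work determines, up to logarithmic factors, how many source domains are needed to generalize to a new domain drawn from the same, arbitrary, population. Consider $E$ sources, rank $k$ and dimension $p$. The minimax probability that the target reconstruction error exceeds $1+\varepsilon$ times the best worst-case error over the whole population has order

$$\frac kE\,\min\Big\{p,\ \frac{\sqrt k}{\varepsilon},\ \frac1{\varepsilon^2}\Big\}.$$

This rate stays bounded as $p\to\infty$ and requires no boundedness, eigengap or uniqueness assumption. We show that wcPCA itself can be suboptimal and that a polynomial-time shrinkage step makes it optimal. For explained variance and for regret, the rate is $p\min\{k,\varepsilon^{-2}\}/E$, so no dimension-free relative guarantee exists. For Gaussian data, the reconstruction guarantee needs only $O(\varepsilon^{-2}\log E)$ observations per domain.

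## 1 Introduction

Data sets in medicine, ecology and economics are often assembled from many sites, and a representation learned from them is later applied at sites that contributed no data. Principal component analysis (PCA) on the pooled data controls only the average error across sites. Fries et al. (2026) therefore study worst-case PCA. Given source covariances $\Sigma_1,\dots,\Sigma_E\in\mathbb R^{p\times p}$, its reconstruction variant `maxRCS` solves

$$\min_{V\in\mathcal O_{p\times k}}\ \max_{e\in[E]}\ \big\{\operatorname{Tr}(\Sigma_e)-\operatorname{Tr}(V^\top\Sigma_eV)\big\},\tag{1}$$

where $\mathcal O_{p\times k}$ is the set of $p\times k$ matrices with orthonormal columns. They prove that the value of (1) also bounds the error in every target domain whose covariance is a convex combination of the sources.

The convex hull is small, however. It has dimension at most $E-1$ in a space of dimension $p(p+1)/2$, and a new domain can miss it with probability one for every $E$ (Example 1). This leaves open the question that motivates the method: does the worst-case error on the sources carry over to a new domain, and how many sources does that take?

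We answer this question when the sources and the target are independent draws from an unknown population. We ask that, with probability $1-\delta$, the target error be within a factor $1+\varepsilon$ of the worst-case error of an oracle that knows every domain in the population. Up to logarithmic factors, the necessary and sufficient number of sources is

$$\frac{k}{\delta}\,\min\Big\{p,\ \frac{\sqrt k}{\varepsilon},\ \frac1{\varepsilon^2}\Big\}.$$

For a few components in high dimension, the middle term applies and the answer is $k^{3/2}/(\varepsilon\delta)$. The solution of (1) does not always achieve this. The optimal estimator starts from that solution and shrinks it towards a space spanned by a small number of source directions.

### 1.1 Related work

**Worst-case and fair PCA.** Worst-case objectives for PCA were introduced for fairness across observed groups (Samadi et al., 2018; Tantipongpipat et al., 2019). Wang et al. (2025) and Fries et al. (2026) use them for robustness over mixtures of the sources. Anchor PCA (Seiter et al., 2026) is optimal over certain inflations of the source covariances. In each case, the admissible targets are built from the sources.

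**Generalization to random domains.** Modeling domains as random draws is standard (Blanchard et al., 2011; Eastwood et al., 2022). The closest work is that of Dwork et al. (2025). They bound the failure probability of the min-max rule in terms of a domain shattering dimension, and they prove a nearly matching lower bound for a suitably enlarged family of classification domains. Our criterion is a relative-error version of theirs. The proof of Theorem 3 follows their scheme, and its new part is the bound on the shattering dimension. For PCA, the min-max rule turns out to be suboptimal. The scenario approach to non-convex programs (Alamo et al., 2009) counts parameters and gives the term $kp$, which is not new.

**Statistical theory of PCA.** Dimension-free bounds are known for the average reconstruction error of bounded data (Blanchard et al., 2007; Fefferman et al., 2016). They do not control the error in an individual domain relative to the worst-case optimum.

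**Subspace approximation.** The ridge normalization in Lemma 10 is taken from the sketching literature (Cohen et al., 2017). Greedily building a small space that nearly contains a good solution is an idea from geometric approximation (Har-Peled and Varadarajan, 2004; Shyamalkumar and Varadarajan, 2012). Ding (2023) combines it with sampling to fit flats with outliers, at a cost exponential in the rank. Absorbing fluctuations with a negative quadratic term resembles the offset technique of Liang et al. (2015). To our knowledge, the shrinkage step and the minimax rates are new.

### 1.2 Contributions and outline

We determine the minimax rate, up to logarithmic factors, for all six objectives of Fries et al. (2026). Table 1 summarizes the result.

| Loss (normalized or not) | Objectives | $d^*_{\mathcal L}$ | Bounded as $p\to\infty$ |
|---|---|---|---|
| Reconstruction error | `maxRCS`, `norm-maxRCS` | $k\min\{p,\sqrt k/\varepsilon,\varepsilon^{-2}\}$ | yes |
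| Explained variance | `minPCA`, `norm-minPCA` | $p\min\{k,\varepsilon^{-2}\}$ | no |
| Regret | `maxRegret`, `norm-maxRegret` | $p\min\{k,\varepsilon^{-2}\}$ | no |

*Table 1. Relative accuracy $\varepsilon$ with failure probability $\delta$ takes about $d^*_{\mathcal L}/\delta$ source domains (Theorem 6).*

Section 2 introduces the setting and the shrinkage step. Section 3 states the upper bounds, the lower bounds and a finite-sample version. Section 4 discusses limitations. The proofs are in Appendix A.

### 1.3 Notation

Vectors are columns, $[n]:=\{1,\dots,n\}$, and $\mathbb S^p_+$ is the cone of positive semidefinite $p\times p$ matrices. For symmetric matrices, we write $\langle X,Y\rangle:=\operatorname{Tr}(XY)$, $\preceq$ for the Loewner order, $X_+$ for the positive part, and $\|X\|_1$ for the nuclear norm. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Throughout, $1\le k<p$, $\varepsilon,\alpha\in(0,1)$, and

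$$\Lambda:=\log(3kE/\varepsilon).$$

## 2 Worst-case PCA with random domains

### 2.1 Setting and motivation

**Setting 1 (Random domains).** Let $\Pi$ be any probability distribution on $\mathbb S_+^p$. The source covariances $\Sigma_1,\dots,\Sigma_E$ and the target covariance $\Sigma_0$ are i.i.d. from $\Pi$. Only the sources are observed.

For $V\in\mathcal O_{p\times k}$, let

$$\mathcal L_{\rm var}(V;\Sigma):=\langle VV^\top,\Sigma\rangle,\qquad \mathcal L_{\rm RCS}(V;\Sigma):=\langle I-VV^\top,\Sigma\rangle,$$

$$\mathcal L_{\rm reg}(V;\Sigma):=\mathcal L_{\rm RCS}(V;\Sigma)-\min_{U\in\mathcal O_{p\times k}}\mathcal L_{\rm RCS}(U;\Sigma).$$

For a loss $\mathcal L\in\{\mathcal L_{\rm RCS},-\mathcal L_{\rm var},\mathcal L_{\rm reg}\}$, the worst source loss and the oracle value are

$$m(V):=\max_{e\in[E]}\mathcal L(V;\Sigma_e),\qquad m^*:=\min_{V\in\mathcal O_{p\times k}}\ \sup_{\Sigma\in\operatorname{supp}\Pi}\mathcal L(V;\Sigma).$$

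The minimizers of $m(V)$ for these three losses solve `maxRCS`, `minPCA` and `maxRegret`, respectively. The normalized objectives arise by replacing each $\Sigma$ with $\Sigma/\operatorname{Tr}(\Sigma)$. They need no separate treatment: our upper bounds hold for every $\Pi$, and our minimax lower bounds use covariances of unit trace.

**Example 1.** Neither the convex hull nor pooling controls the target error.

- Let $\Sigma=xx^\top$, where the unit vector $x$ has a continuous distribution. Such matrices are extreme points of the set of unit-trace covariances. Almost surely, the target therefore lies outside the convex hull of the sources, however large $E$ is.
- Let $k=1$ and $\delta<1/2$. Let $\Sigma=\operatorname{diag}(1,0)$ with probability $1-\delta$, and $\Sigma=\operatorname{diag}(0,1/(2\delta))$ otherwise. With infinitely many sources, pooled PCA selects the first coordinate and has error $1/(2\delta)$ with probability $\delta$. The second coordinate has error at most $1$ in every domain.

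**Definition 1 (Violation probability).** For $V\in\mathcal O_{p\times k}$ and a level $m$, let

$$\operatorname{viol}_\varepsilon(V,m):=\Pi\{\Sigma:\ \mathcal L(V;\Sigma)>m+\varepsilon|m|\}.$$

The *minimax violation probability* is

$$R_{\mathcal L}:=\inf_{\hat V}\ \sup_\Pi\ \mathbb E\big[\operatorname{viol}_\varepsilon(\hat V,m^*)\big],$$

where the infimum is over all, possibly randomized, estimators with values in $\mathcal O_{p\times k}$.

For reconstruction error and regret, a violation is a loss above $(1+\varepsilon)m$. For explained variance, it is an explained variance below $(1-\varepsilon)|m|$.

### 2.2 Shrinking a worst-case solution

A solution of (1) can lower its error in many sources by placing a small weight on a direction specific to each of them. These weights do not help in a new domain. The following procedure finds a small space $H$ of important directions and damps everything outside it. Eigenvectors have unit length and are chosen by a fixed measurable rule.

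**Definition 2 (Shrinkage).** Consider Setting 1 with $\mathcal L=\mathcal L_{\rm RCS}$ and $\varepsilon\le k^{-1/2}$. Let $V\in\mathcal O_{p\times k}$ and $t:=m(V)$. If $t=0$, set $V^{\rm shr}:=V$. Otherwise, let

$$\eta:=\frac1{2\sqrt k},\quad \theta:=\frac{\varepsilon\sqrt k}{15},\quad J:=\Big\lceil\frac{2k}\theta\Big\rceil,\quad S:=\sum_{e=1}^E\Sigma_e,\quad \Gamma:=\Big(I_k+\frac{k}{\theta t}V^\top SV\Big)^{-1}.$$

For a subspace $H\subseteq\mathbb R^p$, let $T$ be the orthogonal projector onto $H^\perp$, and let

$$K:=TV(\Gamma+V^\top TV)^{-1}V^\top T.$$

1. Choose $H$ such that $\langle T,S\rangle\le(k+2)Et$, spanned by at most $k$ vectors, each among the $k$ leading eigenvectors of some $\Sigma_e$.
2. While some $T\Sigma_eT$ has, among its $J$ leading eigenvectors, a vector $v$ with positive eigenvalue and $v^\top Kv\ge\theta/2$, add $v$ to $H$ and update $T$ and $K$.
3. Return an orthonormal basis $V^{\rm shr}$ of the column space of $(I-\eta T)V$.

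Appendix A.4 shows that step 1 is always possible and that step 2 stops after $O(\sqrt k\Lambda/\varepsilon)$ rounds. The procedure uses polynomially many arithmetic operations and eigendecompositions, and its output has rank exactly $k$.

## 3 Robustness guarantees

### 3.1 Population guarantees

The first result says that the worst source loss of any subspace bounds its loss in most new domains, up to a relative error $\varepsilon$.

**Theorem 3 (Robustness beyond the convex hull).** *Consider Setting 1. Let $d_{\mathcal L}:=k\min\{p,\varepsilon^{-2}\}$ for reconstruction error, and $d_{\mathcal L}:=p\min\{k,\varepsilon^{-2}\}$ for explained variance and regret. With probability at least $1-\alpha$, simultaneously for all $V\in\mathcal O_{p\times k}$,*

$$\operatorname{viol}_\varepsilon\big(V,m(V)\big)\le C\,\frac{d_{\mathcal L}\Lambda^3+\log(1/\alpha)}{E}.$$

Since the statement is uniform in $V$, it applies to the output of any optimization scheme, including a local optimum. The total variances may be unbounded and arbitrarily large compared with $m(V)$.

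The factor $\varepsilon^{-2}$ cannot be improved for `maxRCS`, even when the solution is unique.

**Proposition 4 (`maxRCS` can overfit the sources).** *Let $k=1$, $\varepsilon\le1/25$ and $p,E\ge\varepsilon^{-2}$. There is a population $\Pi$ such that, with probability at least $1/4$, `maxRCS` has a unique solution $\hat V$ up to sign and*

$$\operatorname{viol}_\varepsilon(\hat V,m^*)\ge\frac1{100\,\varepsilon^2E}.$$

Shrinkage removes this effect.

**Theorem 5 (Robustness after shrinkage).** *Consider Setting 1 with $\mathcal L=\mathcal L_{\rm RCS}$ and $\varepsilon\le k^{-1/2}$. Then the following statements hold.*

*i) For all $V\in\mathcal O_{p\times k}$, we have $m(V^{\rm shr})\le(1+\varepsilon/10)\,m(V)$.*

*ii) With probability at least $1-\alpha$, simultaneously for all $V\in\mathcal O_{p\times k}$,*

$$\operatorname{viol}_\varepsilon\big(V^{\rm shr},m(V)\big)\le C\,\frac{k^{3/2}\varepsilon^{-1}\Lambda^4+\log(1/\alpha)}E.$$

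By i), the convex-hull guarantee is retained up to a factor $1+\varepsilon/10$.

The exponent $3/2$ in ii) comes from a trade-off. Ignoring logarithms, shrinking by $\eta$ is harmless once $H$ has dimension $k\eta/\varepsilon$, and the part of $V$ inside $H$ then has $k^2\eta/\varepsilon$ parameters. In return, shrinking lowers the complexity of the remaining part to $k/(\eta\varepsilon)$. The two terms balance at $\eta\asymp k^{-1/2}$.

### 3.2 Minimax optimality

Our main result shows that no estimator improves on these bounds by more than logarithmic factors.

**Theorem 6 (Minimax rates).** *Let $d^*_{\mathcal L}$ be as in Table 1. For each of the three losses, the following statements hold.*

*i) We have $R_{\mathcal L}\le C\,d^*_{\mathcal L}\Lambda^4/E$. The bound is attained by any minimizer of $m(V)$, followed by shrinkage if $\mathcal L=\mathcal L_{\rm RCS}$ and $\sqrt k/\varepsilon<\min\{p,\varepsilon^{-2}\}$.*

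*ii) If $p\ge Ck$ and $\varepsilon\le c$, then $R_{\mathcal L}\ge c\min\{1,d^*_{\mathcal L}/E\}$. This remains true when $\Pi$ is restricted to covariances of unit trace.*

The lower bound gives a second explanation of the exponent $3/2$. In dimension $p'$, a random rank-$k$ subspace explains a fraction $k/p'$ of a given vector, with fluctuations of order $\sqrt k/p'$. These fluctuations exceed $\varepsilon$ as long as $p'\lesssim\sqrt k/\varepsilon$. Up to that dimension, an estimator must learn all of the roughly $kp'$ parameters of the subspace.

Theorem 6 also informs the choice of objective. Only reconstruction error admits a dimension-free relative guarantee. Since `norm-minPCA` and `norm-maxRCS` have the same solutions (Fries et al., 2026), both enjoy such a guarantee for the proportion of *unexplained* variance. For the explained proportion, it can fail when that proportion is small. Finally, letting $\varepsilon\to0$ shows that without slack, every method needs of order $kp/\delta$ sources.

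### 3.3 Finite-sample guarantees

If every domain contributes $n$ observations, the empirical covariances are again i.i.d. elements of $\mathbb S_+^p$. Theorems 3 and 5 thus apply unchanged to empirical losses. The next result concerns the population loss in the target.

**Setting 2 (Random domains, finite sample).** Consider Setting 1. For each $e\in[E]$, we observe only $\hat\Sigma_e:=\frac1n\sum_{i=1}^nx_{e,i}x_{e,i}^\top$. Given the covariances, the $x_{e,i}\sim\mathcal N(0,\Sigma_e)$ are independent.

**Proposition 7 (Few observations per domain suffice).** *Consider Setting 2 with $\mathcal L=\mathcal L_{\rm RCS}$, $\varepsilon\le1/5$ and $n\ge8\varepsilon^{-2}\log(2E/\alpha)$. Let $\hat V$ be the estimator of Theorem 6 i), computed from $\hat\Sigma_1,\dots,\hat\Sigma_E$. With probability at least $1-2\alpha$,*

$$\operatorname{viol}_{4\varepsilon}(\hat V,m^*)\le C\,\frac{d^*_{\mathcal L}\Lambda^4+\log(1/\alpha)}E.$$

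The sample size $n$ may be far smaller than $p$, so no single covariance matrix needs to be estimated well.

**Remark 8 (Missing entries in the target).** Suppose that all rows of $V$ have norm at most $\mu\sqrt{k/p}$, and that at most $p\varepsilon/(k\mu^2(2\varepsilon+1))$ entries of each target observation are missing. Fries et al. (2026) show that least-squares completion then has error at most $(1+\varepsilon)\mathcal L_{\rm RCS}(V;\Sigma)$. Under these conditions, our reconstruction guarantees extend to inductive matrix completion outside the convex hull, with one more factor $1+\varepsilon$.

## 4 Discussion

Worst-case PCA generalizes well beyond the convex hull of its sources. For reconstruction error, the number of sources it takes is bounded independently of the number of variables. The optimal rate requires regularization, even when every source covariance is known exactly.

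The results have three limitations. First, the upper and lower bounds differ by a factor $\Lambda^4$, and the constants are not optimized. They describe rates and do not give useful numerical bounds for a handful of sources. Second, the target must come from the same population as the sources, which excludes systematic drift. The convex-hull guarantee needs no such assumption, so the two results complement each other. Third, solving (1) exactly is hard in general. If an algorithm finds a subspace within a factor $a$ of the optimum, Theorems 3 and 5 give the target level $(1+\varepsilon)am^*$.

Removing the logarithmic factors and treating partially observed sources are natural next steps.

## References

T. Alamo, R. Tempo, and E. F. Camacho. Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Transactions on Automatic Control*, 54, 2009.

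N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

G. Blanchard, O. Bousquet, and L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 66, 2007.

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. In *NeurIPS*, 2011.

M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. In *FOCS*, 2010.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

H. Ding. Sublinear time algorithms for several geometric optimization (with outliers) problems in machine learning. arXiv:2301.02870, 2023.

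C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.

C. Eastwood, A. Robey, S. Singh, J. von Kügelgen, H. Hassani, G. J. Pappas, and B. Schölkopf. Probable domain generalization via quantile risk minimization. In *NeurIPS*, 2022.

C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. *Journal of the American Mathematical Society*, 29, 2016.

A. Fries, M. Reichstein, D. Blei, and J. Peters. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

S. Har-Peled and K. R. Varadarajan. High-dimensional shape fitting in linear time. *Discrete & Computational Geometry*, 32, 2004.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42, 2014.

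E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 316, 1993.

S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, and S. Vempala. The price of fair PCA: one extra dimension. In *NeurIPS*, 2018.

B. Seiter, A. Fries, J. von Kügelgen, and J. Peters. Anchor PCA. arXiv:2606.06233, 2026.

N. D. Shyamalkumar and K. Varadarajan. Efficient subspace approximation algorithms. *Discrete & Computational Geometry*, 47, 2012.

U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. In *NeurIPS*, 2019.

Z. Wang, M. Liu, J. Lei, F. Bach, and Z. Guo. StablePCA: distributionally robust learning of shared representations from multi-source data. arXiv:2505.00940, 2025.

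H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

## Appendix A. Proofs

### A.1 Additional results

A *pair* $(A,B)$ consists of sets $A\subseteq B\subseteq\mathbb S^p_+$. We use three notions for a family of pairs.

- The family *shatters* $\Sigma_1,\dots,\Sigma_n$ if, for every $\mathcal I\subseteq[n]$, some pair has $\Sigma_i\in A$ for $i\in\mathcal I$ and $\Sigma_i\notin B$ for $i\notin\mathcal I$.
- A set $\mathcal I\subseteq[n]$ *represents* $(A,B)$ on these points if $\Sigma_i\in A\Rightarrow i\in\mathcal I\Rightarrow\Sigma_i\in B$.
- The family has *entropy at most $h$ on $n$ points* if, for any $n$ points, some collection of at most $e^h$ sets represents all its pairs.

All families below are semialgebraic, so the events we consider are measurable. We use the following known facts.

**(F1)** If a family shatters no more than $d\ge1$ points, its entropy on $n\ge2$ points is at most $Cd\log^2n$ (Alon et al., 2021).

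**(F2)** Any $n$ real polynomials of degree at most two in $d$ variables realize at most $(Cn)^d$ sign patterns in $\{-,0,+\}^n$ (Warren, 1968; Pollack and Roy, 1993).

**(F3)** For symmetric matrices $X_i$, independent uniform signs $\sigma_i$ and an integer $q\ge1$, we have $\mathbb E\operatorname{Tr}[(\sum_i\sigma_iX_i)^{2q}]\le(2q)^q\operatorname{Tr}[(\sum_iX_i^2)^q]$. This is the noncommutative Khintchine inequality (see Mackey et al., 2014).

**(F4)** Every finite list of vectors contains at most $k$ vectors whose span has total squared residual at most $k+1$ times that of the best rank-$k$ subspace (Deshpande et al., 2006). They can be found in polynomial time (Deshpande and Rademacher, 2010).

**(F5)** If $O$ is Haar distributed on $SO(d)$, $d\ge3$, and $f$ is $1$-Lipschitz in Frobenius norm, then $\Pr(f(O)\ge\mathbb Ef(O)+s)\le e^{-(d-2)s^2/24}$ for $s\ge0$ (Meckes, 2019, Theorem 5.17).

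The next lemma is the classical double-sample argument, in the form used by Dwork et al. (2025).

**Lemma 9.** *Let a family have entropy at most $h$ on $2n$ points, and let $\Sigma_1,\dots,\Sigma_n$ be i.i.d. from $\Pi$. With probability at least $1-\alpha$, every pair with $\Sigma_1,\dots,\Sigma_n\in A$ satisfies $\Pi(B^c)\le\delta:=8(h+\log(3/\alpha))/n$.*

**Proof.** Suppose that some pair violates the claim, and draw $n$ further points. Since $\delta n\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $\delta n/2$ of them lie outside $B$. A representing set then contains the whole first sample and omits at least $\delta n/2$ points of the second.

Now fix the $2n$ points and a representing collection, and swap the $i$-th points of the two samples independently with probability $1/2$. A fixed set has the above property with probability at most $2^{-\delta n/2}$. The claim therefore fails with probability at most $2e^h2^{-\delta n/2}\le\alpha$. ∎

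For an integer $r\ge1$, define

$$\mathcal M_r:=\{M\in\mathbb S^p_+:\ \|M-I\|_1\le r\}.$$

This class contains $I-VV^\top$ for all $V\in\mathcal O_{p\times r}$. The following dimension-free analogue of Radon's theorem bounds its shattering dimension.

**Lemma 10 (Approximate Radon partition).** *Let $\rho\in(0,1]$ and $n\ge C\rho^{-2}r\log(2r)$. For any $\Sigma_1,\dots,\Sigma_n\in\mathbb S_+^p$, there is a partition of $[n]$ into nonempty sets $\mathcal I_+$ and $\mathcal I_-$ such that, for all $M\in\mathcal M_r$,*

$$\min_{i\in\mathcal I_+}\langle M,\Sigma_i\rangle\le(1+\rho)\max_{i\in\mathcal I_-}\langle M,\Sigma_i\rangle.$$

**Proof.** Let $S:=\sum_i\Sigma_i$. We may assume $S\ne0$. Let $\tau$ be the sum of all but the $r$ largest eigenvalues of $S$, and set $\lambda:=\tau/r$ and $S_\lambda:=S+\lambda I$.

*Step 1: Normalization.* Let $X_i:=S_\lambda^{-1/2}\Sigma_iS_\lambda^{-1/2}$, using the pseudoinverse if $\lambda=0$. The nonzero eigenvalues of $\sum_iX_i$ are $s/(s+\lambda)$, where $s$ runs over the nonzero eigenvalues of $S$. Hence

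$$\sum_iX_i\preceq I,\qquad\sum_i\operatorname{Tr}(X_i)\le2r.$$

Fix $M\in\mathcal M_r$. We have $M\succeq I-(I-M)_+$, where $0\preceq(I-M)_+\preceq I$ has trace at most $r$. By Ky Fan's principle, $\langle M,S\rangle\ge\tau=\lambda r$.

The matrix $\Delta:=S_\lambda^{1/2}MS_\lambda^{1/2}-\lambda I$ has the same eigenvalues as

$$M^{1/2}S_\lambda M^{1/2}-\lambda I=M^{1/2}SM^{1/2}+\lambda(M-I).$$

Therefore

$$\langle M,\Sigma_i\rangle=\lambda\operatorname{Tr}(X_i)+\langle\Delta,X_i\rangle,\qquad\|\Delta\|_1\le\langle M,S\rangle+\lambda r\le2\langle M,S\rangle.\tag{2}$$

*Step 2: Choice of signs.* The set $\mathcal I_0:=\{i:\operatorname{Tr}(X_i)\le4r/n\}$ has at least $n/2$ elements. Give them independent uniform signs $\sigma_i$. All sums in this step are over $\mathcal I_0$.

The sum $\sum\sigma_i\operatorname{Tr}(X_i)$ has variance at most $8r^2/n$. Also, $\sum X_i^2\preceq(4r/n)\sum X_i$. With $q:=\lceil\log(2r)\rceil$, (F3) thus gives

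$$\mathbb E\Big\|\sum\sigma_iX_i\Big\|_{\rm op}^{2q}\le2r\,(8qr/n)^q.$$

By Markov's inequality, each of the bounds

$$\Big|\sum\sigma_i\operatorname{Tr}(X_i)\Big|\le\frac{5r}{\sqrt n},\qquad\Big\|\sum\sigma_iX_i\Big\|_{\rm op}\le3\sqrt{\frac{8qr}n}$$

fails with probability at most $1/3$. Fix signs that satisfy both. After negating all of them if necessary, at least half are positive. By (2), for all $M\in\mathcal M_r$,

$$\sum\sigma_i\langle M,\Sigma_i\rangle\le\xi\langle M,S\rangle,\qquad\xi:=\frac5{\sqrt n}+6\sqrt{\frac{8qr}n}\le\frac\rho6.\tag{3}$$

*Step 3: The partition.* Let $\mathcal I_+:=\{i\in\mathcal I_0:\sigma_i=1\}$ and $\mathcal I_-:=[n]\setminus\mathcal I_+$. Then $n_+:=|\mathcal I_+|\ge n/4$. The set $\mathcal I_-$ is nonempty, since otherwise (3) fails for $M=I$.

Let $b$ be the average of $\langle M,\Sigma_i\rangle$ over $\mathcal I_+$, and let $s$ be its maximum over $\mathcal I_-$. At most $n_+$ signs are negative, so (3) gives

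$$n_+(b-s)\le\xi(n_+b+ns)\le\xi n_+(b+4s).$$

Hence $b\le s(1+4\xi)/(1-\xi)\le(1+\rho)s$. ∎

Let $\mathcal F(r,\rho)$ be the family of pairs

$$\big(\{\Sigma:\langle M,\Sigma\rangle\le s\},\ \{\Sigma:\langle M,\Sigma\rangle\le(1+\rho)s\}\big),\qquad M\in\mathcal M_r,\ s\ge0.$$

By Lemma 10, no such pair has all points of $\mathcal I_-$ in $A$ and all points of $\mathcal I_+$ outside $B$. By (F1), the entropy of $\mathcal F(r,\rho)$ on $n$ points is at most

$$C\rho^{-2}\,r\log(2r)\log^2n.\tag{4}$$

Exchanging $\mathcal I_+$ and $\mathcal I_-$ gives the same bound for the *reversed* pairs $(\{\langle M,\Sigma\rangle\ge s\},\{\langle M,\Sigma\rangle\ge(1-\rho)s\})$.

### A.2 Proof of Theorem 3

Write $P:=VV^\top$. In each case, we apply Lemma 9 to a pair whose set $A$ contains all sources by the definition of $m(V)$.

**The term $kp$.** For each loss and each fixed $\Sigma$, the expression $\mathcal L(V;\Sigma)-s$ is a quadratic polynomial in the $kp+1$ variables $(V,s)$. By (F2), the pairs with $A=B=\{\Sigma:\mathcal L(V;\Sigma)\le s\}$ have entropy at most $Ckp\Lambda$ on $2E$ points.

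**Reconstruction error.** We have $I-P\in\mathcal M_k$. Use (4) with $r=k$ and $\rho=\varepsilon$.

For the other two losses, we may assume $p\le E$, as the claim is trivial otherwise. Then $\log(2p)\le\Lambda$.

**Explained variance.** We have $P\in\mathcal M_p$. Use (4) for the reversed pairs, with $r=p$ and $\rho=\varepsilon$.

**Regret.** Let $\nu$ be the $k$-th largest eigenvalue of $\Sigma$. The sum of the $k$ largest eigenvalues is $k\nu+\operatorname{Tr}(\Sigma-\nu I)_+$, and so

$$\mathcal L_{\rm reg}(V;\Sigma)=\langle I-P,(\Sigma-\nu I)_+\rangle+\langle P,(\nu I-\Sigma)_+\rangle.$$

This is the inner product of $\operatorname{diag}(I-P,P)$ with an element of $\mathbb S_+^{2p}$ that depends only on $\Sigma$. The first matrix belongs to the class $\mathcal M_p$ in dimension $2p$. Use (4) with $r=p$ and $\rho=\varepsilon$. ∎

### A.3 Proof of Proposition 4

Let $n:=\lfloor1/(10\varepsilon^2)\rfloor\ge62$, and let $u_0,\dots,u_n$ be orthonormal. The population gives probability $1/(4E)$ to each

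$$\Sigma^{(i)}:=(u_0+u_i)(u_0+u_i)^\top,\qquad i\in[n],$$

and the remaining probability to $\Sigma^{(0)}:=\frac3{2n}\sum_{i=1}^nu_iu_i^\top$. The choice $V=u_0$ shows that $m^*\le3/2$.

Let $s$ be the number of distinct $\Sigma^{(i)}$, $i\ge1$, among the sources. By Markov's inequality, with probability at least $1/2$, at most $n/2$ sources differ from $\Sigma^{(0)}$. A union bound gives $\Pr(s\le2)\le n^2e^{-(n-2)/4}\le1/4$. So, with probability at least $1/4$, we observe $\Sigma^{(0)}$ and have $3\le s\le n/2$. We work on this event.

For $y\in[0,1]$, set

$$\ell(y):=\frac32-\frac{3(1-y^2)}{2n},\qquad\varphi(y):=y+\sqrt{\frac{1-y^2}s}.$$

A unit vector $v$ with $v^\top u_0=y$ satisfies $m(v)\ge\max\{\ell(y),2-\varphi(y)^2\}$. The function $\ell$ is strictly increasing on $[0,1]$. On $[0,1/\sqrt2]$, the function $2-\varphi^2$ is strictly decreasing, starts above $\ell$ and ends below it. The maximum is therefore minimized only at their crossing point $z\in(0,1/\sqrt2)$.

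The value $\ell(z)$ is attained exactly when $v$ has coefficient $z$ on $u_0$ and coefficient $\sqrt{(1-z^2)/s}$ on each observed $u_i$. This vector is the unique solution up to sign.

Since $\varphi(z)^2=2-\ell(z)\ge1/2$ and $\varphi(z)-z\ge1/\sqrt{2s}$, its error on an unobserved $\Sigma^{(i)}$ is

$$2-z^2=\ell(z)+\varphi(z)^2-z^2\ge\frac32-\frac3{2n}+\frac1{2\sqrt s}\ge\frac32+\frac1{2\sqrt n}>\frac32(1+\varepsilon).$$

The unobserved domains have total probability at least $n/(8E)\ge1/(100\varepsilon^2E)$. ∎

### A.4 Proof of Theorem 5

If $m(V)=0$, then i) is trivial. In that case, $\operatorname{viol}_\varepsilon(V,0)$ does not depend on $\varepsilon$, so ii) follows from Theorem 3 with $\varepsilon=1/2$.

Assume from now on that $t=m(V)>0$. We use the notation of Definition 2 and set

$$P:=VV^\top,\qquad W:=PTP,\qquad G:=V\Gamma V^\top.$$

Each of $K$, $W$ and $G$ is positive semidefinite with trace at most $k$. We also have $\theta\le1/15$, $\eta\le1/2$ and $\eta\theta=\varepsilon/30$. By the definition of $\Gamma$, for all $e\in[E]$,

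$$\langle G,\Sigma_e\rangle\le\operatorname{Tr}(\Gamma V^\top SV)\le\theta t.\tag{5}$$

**Step 1: The space $H$ is small.** Truncate each $\Sigma_e$ to its $k$ leading eigenpairs, and let $S'\preceq S$ be the sum of the truncations. Each truncation loses trace at most $t$, so $\operatorname{Tr}(S-S')\le Et$. Moreover, $\langle I-P,S'\rangle\le Et$.

Apply (F4) to the retained eigenvectors, scaled by the square roots of their eigenvalues. This gives a space $H$ with $\langle T,S'\rangle\le(k+1)Et$, and hence $\langle T,S\rangle\le(k+2)Et$. So step 1 of the procedure is possible.

To bound the number of rounds, consider the potential

$$\Phi:=\log\det(\Gamma+V^\top TV)-\log\det\Gamma\ \ge0.$$

The identity $TP=T-T(I-P)$ gives $W\preceq2T+2(I-P)$. Initially, therefore, $\langle W,S\rangle\le2(k+3)Et$. By the inequality of arithmetic and geometric means, the initial potential satisfies

$$\Phi\le k\log\Big(1+\frac{\operatorname{Tr}(\Gamma^{-1}V^\top TV)}k\Big)\le k\log\Big(2+\frac{2(k+3)E}\theta\Big).$$

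Each round replaces $T$ by $T-vv^\top$, where $Tv=v$. By the matrix determinant lemma, this changes $\Phi$ by $\log(1-v^\top Kv)\le-\theta/2$. The total number of selected vectors is thus at most

$$D:=k+\Big\lceil\frac{2k}\theta\log\Big(2+\frac{2(k+3)E}\theta\Big)\Big\rceil\le C\,\frac{\sqrt k\,\Lambda}\varepsilon.$$

From here on, $T$, $K$ and $W$ refer to the final $H$. Let $(\mu_j,v_j)$ be the eigenpairs of $T\Sigma_eT$ in decreasing order. The stopping rule controls the indices $j\le J$, and $\mu_j\le\langle T,\Sigma_e\rangle/J$ for $j>J$. Hence

$$\langle K,\Sigma_e\rangle=\sum_j\mu_jv_j^\top Kv_j\le\Big(\frac\theta2+\frac kJ\Big)\langle T,\Sigma_e\rangle\le\theta\langle T,\Sigma_e\rangle.\tag{6}$$

**Step 2: The effect of shrinking.** Apply the Cauchy–Schwarz inequality to $x^\top TPx=(V^\top Tx)^\top(V^\top x)$, with weight matrix $\Gamma+V^\top TV$. It gives

$$(x^\top TPx)^2\le(x^\top Kx)\,\big(x^\top(W+G)x\big).$$

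Thus, for all $a>0$,

$$\pm(TP+PT)\preceq aK+a^{-1}(W+G).\tag{7}$$

With $a=2$, we obtain

$$I-P\succeq(I-P)T(I-P)=T-(TP+PT)+W\succeq T-2K+\tfrac12W-\tfrac12G.$$

Together with (5) and (6), this gives $(1-2\theta)\langle T,\Sigma_e\rangle+\frac12\langle W,\Sigma_e\rangle\le(1+\theta/2)t$. Therefore

$$\langle T,\Sigma_e\rangle\le2t,\qquad\langle K,\Sigma_e\rangle\le2\theta t,\qquad\langle W,\Sigma_e\rangle\le3t.\tag{8}$$

For every $x$, the vector $(I-\eta T)Px$ lies in the span of $V^{\rm shr}$, and

$$\|x-(I-\eta T)Px\|^2=x^\top\big[I-P+\eta(TP+PT)-(2\eta-\eta^2)W\big]x.$$

Using (7) with $a=1$, and $\eta\le1/2$, we find that for *every* $\Sigma\in\mathbb S^p_+$,

$$\mathcal L_{\rm RCS}(V^{\rm shr};\Sigma)\le\mathcal L_{\rm RCS}(V;\Sigma)+\eta\langle K+G,\Sigma\rangle-\frac\eta2\langle W,\Sigma\rangle.\tag{9}$$

For a source, (5) and (8) bound the right-hand side by $t+3\eta\theta t=(1+\varepsilon/10)t$. This proves i). The negative term in (9) will absorb the generalization error.

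**Step 3: A decomposition of the loss.** Set

$$U:=(I-T)V,\qquad Z:=K+W+G,\qquad Y:=Z-(TP+PT)+TPT.$$

Since $\Gamma+V^\top TV\preceq2I_k$, we have $TPT\preceq2K$. With (7), this shows that $0\preceq Y\preceq4Z$. Define

$$M_1:=T+\frac Y\theta,\qquad M_2:=T+\frac Z\theta,\qquad M_3:=T+\frac{K+G}\theta.$$

All three matrices lie in $\mathcal M_r$ for $r:=D+\lceil12k/\theta\rceil\le C\sqrt k\Lambda/\varepsilon$. Expanding $UU^\top=P-(TP+PT)+TPT$ gives

$$I-P=(I-UU^\top)+\theta M_1-\theta M_2.$$

Consequently, $\mathcal L_{\rm RCS}(V;\cdot)/t=f_0+f_1-f_2$ for the nonnegative functions

$$f_0(\Sigma):=\frac{\langle I-UU^\top,\Sigma\rangle}t,\qquad f_1(\Sigma):=\frac{\theta\langle M_1,\Sigma\rangle}t,\qquad f_2(\Sigma):=\frac{\theta\langle M_2,\Sigma\rangle}t.\tag{10}$$

Note that $f_1\le4f_2$ and $\theta M_2=\theta M_3+W$. By (5) and (8), every source satisfies

$$\langle M_3,\Sigma_e\rangle\le5t\tag{11}$$

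and $f_2(\Sigma_e)\le5\theta+3\le4$. Every source therefore lies in the set

$$A:=\{f_0+f_1\le1+f_2,\ f_2\le4\}.$$

With $\rho:=\eta/10$ and $\zeta:=\varepsilon/8$, we pair $A$ with

$$B:=\{f_0+f_1\le1+f_2+4\zeta+\rho(f_1+f_2)\}.$$

**Step 4: Entropy for a fixed $H$.** Fix a subspace $H$ of dimension at most $D$. Let $\mathcal G_H$ be the family of all pairs $(A,B)$ defined as above through (10), where now $t>0$ and $M_1,M_2\in\mathcal M_r$ are arbitrary, and $U$ is any $p\times k$ matrix with columns in $H$ and $\|U\|_{\rm op}\le1$. We claim that, on at most $2E$ points, $\mathcal G_H$ has entropy at most

$$h:=Ck^{3/2}\varepsilon^{-1}\Lambda^4.$$

Given points $\Sigma_i$, consider the rescaled points $\Sigma_i/j$ for $j\in[\lceil5/\zeta\rceil]$. For each $l\in\{0,1,2\}$, we choose a set $\mathcal I_l$ of index pairs such that

$$f_l(\Sigma_i)\le j\zeta\ \Rightarrow\ (i,j)\in\mathcal I_l\ \Rightarrow\ f_l(\Sigma_i)\le(1+\rho_l)j\zeta,$$

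where $\rho_0:=0$ and $\rho_1=\rho_2:=\rho$.

The set $\mathcal I_0$ is determined by the signs of quadratic polynomials in $(U,t)$, which has at most $kD+1$ free coordinates. By (F2), it takes at most $\exp(CkD\Lambda)$ values. The sets $\mathcal I_1$ and $\mathcal I_2$ represent pairs of $\mathcal F(r,\rho)$, with $s=\zeta t/\theta$, on the rescaled points. By (4), they can be chosen from a collection of size $\exp(C\rho^{-2}r\Lambda^3)$. Since $\rho^{-2}=400k$, there are at most $e^h$ triples $(\mathcal I_0,\mathcal I_1,\mathcal I_2)$.

It remains to construct a representing set from the triple. Let $g_l(i):=\zeta\min\{j:(i,j)\in\mathcal I_l\}$, with $\min\emptyset:=\infty$. Omitting the arguments $i$ and $\Sigma_i$, we have

$$f_l\le(1+\rho_l)g_l\ \text{ always},\qquad g_l\le f_l+\zeta\ \text{ if }f_l\le5.$$

Define

$$\mathcal I:=\{i:\ g_2\le4+\zeta,\ \ g_0+g_1\le1+2\zeta+(1+\rho)g_2\}.$$

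If $\Sigma_i\in A$, then $f_0,f_1,f_2\le5$, and the bounds above give $i\in\mathcal I$.

If $i\in\mathcal I$, then $f_2\le(1+\rho)(4+\zeta)\le5$, so $g_2\le f_2+\zeta$. It follows that

$$f_0+(1-\rho)f_1\le g_0+g_1\le1+4\zeta+(1+\rho)f_2,$$

which means $\Sigma_i\in B$. So $\mathcal I$ represents $(A,B)$, and the claim holds.

**Step 5: Conclusion.** We may assume $E\ge2D$, as ii) is trivial otherwise.

Record each selected vector by the step that selected it, its source $e\in[E]$ and its position $j\in[J]$. There are at most $(2EJ+1)^D$ such lists. A list determines $H$ as a function of the at most $D$ sources that it names, without reference to $V$. For a fixed list, the other sources, of which there are at least $E/2$, are i.i.d. and independent of $H$.

Apply Lemma 9 to $\mathcal G_H$ and these sources, and take a union bound over all lists. The union bound adds $D\log(2EJ+1)\le h$ to the entropy. Apply Lemma 9 also to $\mathcal F(r,1)$, using (11). We conclude that, with probability at least $1-\alpha$, simultaneously for all $V$, the set

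$$B\cap\{\Sigma:\langle M_3,\Sigma\rangle\le10t\}$$

has $\Pi$-measure at least $1-C(h+\log(1/\alpha))/E$.

Let $\Sigma$ belong to this set. Since $\rho(f_1+f_2)\le5\rho f_2=\eta f_2/2$,

$$\mathcal L_{\rm RCS}(V;\Sigma)\le\Big(1+\frac\varepsilon2\Big)t+\frac{\eta\theta}2\langle M_3,\Sigma\rangle+\frac\eta2\langle W,\Sigma\rangle.$$

When we insert this into (9), the terms involving $W$ cancel. Using $K+G\preceq\theta M_3$, we obtain

$$\mathcal L_{\rm RCS}(V^{\rm shr};\Sigma)\le\Big(1+\frac\varepsilon2\Big)t+\frac32\eta\theta\langle M_3,\Sigma\rangle\le\Big(1+\frac\varepsilon2+15\eta\theta\Big)t=(1+\varepsilon)t.$$

Splitting $\alpha$ between the cases $t=0$ and $t>0$ changes only the constant. ∎

### A.5 Proof of Theorem 6

**Proof of i).** Almost surely, $\min_Vm(V)\le m^*$, and the map $m\mapsto m+\varepsilon|m|$ is increasing. Apply Theorem 3 or Theorem 5 with $\alpha=1/(2E)$ and take expectations. Whenever shrinkage is used, $\sqrt k/\varepsilon<\varepsilon^{-2}$, so the condition $\varepsilon\le k^{-1/2}$ holds.

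**Proof of ii).** We work in a subspace $\mathbb R^{p'}\subseteq\mathbb R^p$ with $p'\ge C_0k$, where $C_0\ge400$ is a universal integer fixed below. Let

$$a:=k/p',\qquad\gamma\in\Big[\frac1{10\sqrt k},\frac1{10}\Big],\qquad\sigma\in\{-1,1\}.$$

For a rank-$k$ projector $Q$ on $\mathbb R^{p'}$, let $\nu_Q$ be the uniform distribution on the unit sphere, conditioned on

$$4a\gamma\le\sigma(x^\top Qx-a)\le5a\gamma.\tag{12}$$

On this event, $\beta:=x^\top Qx$ lies in $[a/2,3a/2]$.

**Step 1: One draw carries little information.** Under the uniform distribution, $\beta$ follows a beta distribution with parameters $k/2$ and $(p'-k)/2$. By Stirling's formula, its density is at least

$$\frac{c\sqrt k}\beta\exp\Big(-\frac{p'}2\operatorname{kl}(a,\beta)\Big),$$

where $\operatorname{kl}$ is the Kullback–Leibler divergence between Bernoulli distributions. On the event (12),

$$\operatorname{kl}(a,\beta)\le\frac{(a-\beta)^2}{\beta(1-\beta)}\le100a\gamma^2.$$

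So (12) has probability at least $c\sqrt k\,\gamma\,e^{-50k\gamma^2}$. Since $k\gamma^2\ge1/100$, there is a universal $C_1$ such that $\nu_Q$ has density at most $e^{C_1k\gamma^2}$ with respect to the uniform distribution. We take $C_0\ge8C_1$.

**Step 2: A subspace far from $Q$ fails with constant probability.** Let $P$ be a rank-$k$ projector with $\omega:=\langle P,Q\rangle/k\le1/2$, and let $x\sim\nu_Q$. Given $\beta$, we can write $x=\sqrt\beta\,u+\sqrt{1-\beta}\,v$, where $u$ and $v$ are independent uniform unit vectors in the range and kernel of $Q$. Then

$$\sigma\big(\mathbb E[x^\top Px\mid\beta]-a\big)=\sigma(\beta-a)\Big(\omega-\frac{(1-\omega)k}{p'-k}\Big)\le\frac52a\gamma.$$

A uniform unit vector $y\in\mathbb R^d$ satisfies $\operatorname{Var}(y^\top Xy)\le2\|X\|_F^2/d^2$ for symmetric $X$. The variables $u^\top Pu$, $v^\top Pv$ and $u^\top Pv$ are uncorrelated, and every block of $P$ has squared Frobenius norm at most $k$. Hence

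$$\operatorname{Var}(x^\top Px\mid\beta)\le\frac{2\beta^2}k+\frac{2k}{(p'-k)^2}+\frac{4\beta}{p'-k}\le\frac{14a^2}k\le1400\,a^2\gamma^2.$$

Cantelli's inequality, applied at distance $a\gamma/2$, shows that with probability at least $1/5601$,

$$\sigma(x^\top Px-a)<3a\gamma.\tag{13}$$

**Step 3: The population.** Let

$$n:=\Big\lfloor\frac{p'}{400C_1\gamma^2}\Big\rfloor\ge2,\qquad w:=\min\Big\{1,\frac{n-1}{2E}\Big\}.$$

Draw $Q$ from the rotation-invariant distribution, and draw $x_*\sim\nu_Q$. Each domain independently receives a fresh vector $x\sim\nu_Q$ with probability $w$, and the vector $x=x_*$ otherwise. Its covariance is a fixed function of $x$, specified in Step 4. This defines a random population $\Pi$.

Given an estimator $\hat V$, let $\hat P$ be a rank-$k$ projector on $\mathbb R^{p'}$ whose range contains the projection of $\operatorname{span}(\hat V)$ onto $\mathbb R^{p'}$. Then $\|\hat V^\top x\|^2\le x^\top\hat Px$ for $x\in\mathbb R^{p'}$, with equality if $p'=p$.

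For a fixed rank-$k$ projector $P$, the quantity $\langle P,Q\rangle^{1/2}$ is a $1$-Lipschitz function of the rotation that defines $Q$. Its mean is at most $k/\sqrt{p'}\le\sqrt k/4$. By (F5),

$$\Pr(\langle P,Q\rangle>k/2)\le e^{-kp'/200}.$$

With probability at least $1/2$, at most $n-1$ sources receive a fresh vector. Condition on any such set of sources. The estimator then depends on at most $n$ draws from $\nu_Q$, including $x_*$. By Step 1, the joint law of these draws and $Q$ has density at most $e^{nC_1k\gamma^2}\le e^{kp'/400}$ with respect to the law in which the draws are uniform and independent of $Q$. Under the latter law, $\hat P$ is independent of $Q$. Conditionally, therefore,

$$\Pr(\langle\hat P,Q\rangle>k/2)\le e^{-kp'/400}\le\frac12.$$

The target receives a fresh vector with probability $w$. By Step 2, the target vector thus satisfies (13) for $P=\hat P$ with probability at least

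$$c\,w\ge c\min\Big\{1,\frac{p'}{\gamma^2E}\Big\}.\tag{14}$$

**Step 4: Choice of parameters.** Assume $p\ge C_0k$ and $\varepsilon\le1/(10C_0)$. Set $\gamma:=\max\{1/(10\sqrt k),\,C_0\varepsilon\}$. In each case below, we bound $m^*$ by the loss of $Q$, using (12).

*Reconstruction error.* Take $\Sigma=xx^\top$, $\sigma=1$ and $p':=\min\{p,\lfloor k\gamma/\varepsilon\rfloor\}\ge C_0k$. Then $m^*\le1-a-4a\gamma$ and $a\gamma\ge\varepsilon$. Under (13), the target error exceeds

$$1-a-3a\gamma\ge m^*+\varepsilon\ge(1+\varepsilon)m^*.$$

If $\gamma=1/(10\sqrt k)$, then $p'/\gamma^2\ge ck\min\{p,\sqrt k/\varepsilon\}$. Otherwise $p'=C_0k$ and $p'/\gamma^2=k/(C_0\varepsilon^2)$.

*Explained variance.* Take $\Sigma=xx^\top$, $\sigma=1$ and $p':=p$. Then $|m^*|\ge a(1+4\gamma)$. Under (13), the explained variance is below $a(1+3\gamma)\le(1-\varepsilon)|m^*|$.

*Regret.* Take $\Sigma=(I-xx^\top)/(p-1)$, $\sigma=-1$ and $p':=p$. The regret of a projector $P$ is $x^\top Px/(p-1)$, so $m^*\le a(1-4\gamma)/(p-1)$. Under (13), the regret exceeds $a(1-3\gamma)/(p-1)\ge(1+\varepsilon)m^*$.

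In all three cases, the covariances have unit trace, (13) implies a violation, and $p'/\gamma^2\ge c\,d^*_{\mathcal L}$. The bound (14) holds on average over $\Pi$, so it holds for some fixed $\Pi$. ∎

### A.6 Proof of Proposition 7

We may assume $m^*<\infty$. Fix $V$ and $\Sigma$, and let $\hat\Sigma$ be an empirical covariance as in Setting 2. Then $\mathcal L(V;\hat\Sigma)$ equals $\mathcal L(V;\Sigma)$ times a convex combination of $\chi^2_n/n$ variables. By Jensen's inequality, the Chernoff bounds for $\chi_n^2/n$ apply to this combination. Each of the events

$$\mathcal L(V;\hat\Sigma)>(1+\varepsilon)\mathcal L(V;\Sigma),\qquad\mathcal L(V;\hat\Sigma)<(1-\varepsilon)\mathcal L(V;\Sigma)$$

therefore has probability at most $e^{-n\varepsilon^2/8}\le\alpha/(2E)\le1/2$.

Let $\hat m$ be the optimal value of empirical `maxRCS`. Applying the first bound to the oracle subspace in each source gives $\hat m\le(1+\varepsilon)m^*$ with probability at least $1-\alpha$.

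Let $\hat\Pi$ be the marginal law of $\hat\Sigma_1$. The second bound shows that, for all $V$ and all $s\ge0$,

$$\Pi\{\mathcal L(V;\cdot)>s/(1-\varepsilon)\}\le2\,\hat\Pi\{\mathcal L(V;\cdot)>s\}.$$

Take $V=\hat V$ and $s=(1+\varepsilon)\hat m$. With probability at least $1-\alpha$, Theorem 3 or Theorem 5, applied to $\hat\Pi$, bounds the right-hand side as claimed. Finally, $(1+\varepsilon)^2/(1-\varepsilon)\le1+4\varepsilon$ for $\varepsilon\le1/5$. ∎
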